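# On the Tracking Error of Gradient Methods Under a Drifting Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following the minimizer of a drifting objective is a basic problem in online learning and adaptive filtering. If the objective has condition number $\kappa$ and moves by at most $\delta$ per round, online gradient descent lags by order $\kappa\delta$. The theory of acceleration suggests that $\sqrt\kappa\,\delta$ should be attainable. This paper determines the optimal error for a smooth, strongly convex objective that is translated arbitrarily and observed only through its current gradients. The answer is $\Theta(\kappa^{2/3}\delta)$. More generally, with $k$ gradients of variance $\sigma^2$ per round and strong convexity $\mu$, the dimension-free minimax error is
$$\Theta\Big(\delta+\delta(\kappa/k^2)^{2/3}+\big(\delta\sigma^2/(k\mu^2)\big)^{1/3}\Big),$$
with no logarithmic gap. The upper bound comes from a momentum method that is damped more heavily than Nesterov's, and it tolerates slow changes in the shape of the objective. The lower bound holds for every randomized algorithm. We also show that Nesterov's usual tuning has error $O(\sqrt\kappa\,\delta)$ on quadratics but $\Omega(\kappa^{3/4}\delta)$ in the worst case.

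## I. Introduction

Many learning systems are trained while the quantity they estimate keeps moving. A communication channel fades, the coefficients of a regression model drift, or the parameters stored on an analog device are disturbed between updates. The learner then cannot converge, and its performance is measured by how closely it follows the current minimizer [1]. For a fixed objective, momentum reduces the time needed to approach the minimizer from order $\kappa$ to order $\sqrt\kappa$. For a moving objective, momentum also carries outdated information forward. We ask how much of the benefit survives.

### A. Related work

The closest work is that of Madden, Becker and Dall'Anese [2], who assume that the minimizer moves by at most $\delta$ per round. They show that online gradient descent has tracking error of order $\kappa\delta$, and they prove a lower bound of order $\sqrt\kappa\,\delta$ for first-order methods. Their long-step method attains this lower bound, but it keeps taking gradients of an old objective for about $\sqrt\kappa$ rounds. This is impossible when gradients are measurements of the present environment.

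With noisy gradients, Cutler, Drusvyatskiy and Harchaoui [3] obtain an error of order $\kappa\delta+(\delta\sigma^2/\mu^2)^{1/3}$ for stochastic gradient descent. Sahu, Hogan and Wells [4] identify regimes in which momentum makes tracking worse. Zhang et al. [5] bound dynamic regret by the squared path length, using order $\kappa$ gradients per round. Prediction-correction methods [1], [6] are more accurate, but they require the objective to vary smoothly in time.

Consider the most basic drift model, in which one unknown function is translated. To our knowledge, no method using one current gradient per round was known to beat $\kappa\delta$ on general smooth, strongly convex functions. No lower bound above $\sqrt\kappa\,\delta$ was known for this model either.

Our proofs build on several known ideas. Giving up some acceleration in exchange for robustness appears in the work of Devolder, Glineur and Nesterov [7], [8] and in the robust momentum method [9]. Reference [7] also treats gradients evaluated at shifted points and relates inexact oracles to nonsmooth functions. Our inner loop is Lan's accelerated stochastic method [10], and our outer loop follows the pattern of [11], [12]. The lower bound uses the maximum function of Nemirovski and Yudin [13], smoothed as in [14], and the zero-chain viewpoint of [15].

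### B. Contribution

We determine the minimax tracking error under translation up to an absolute constant, jointly in the condition number, the drift, the noise and the number of gradients per round. With one exact gradient per round, the upper bound improves from $\kappa\delta$ to $\kappa^{2/3}\delta$, and the lower bound improves from $\sqrt\kappa\,\delta$ to $\kappa^{2/3}\delta$. The same analysis shows that the optimal coefficient of the squared path length in dynamic regret is $\Theta(L\kappa^{1/3})$, where $L$ is the smoothness constant.

The upper bound rests on one observation. Apart from moving the minimizer, a displacement of size $\delta$ costs no more than unbiased gradient noise of size $L\delta$, even if an adversary chooses it. The lower bound shows that this cost is unavoidable. It requires a new hard function, because a learner who becomes familiar with any part of a translated function could use that part as a landmark and measure the drift.

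## II. Problem Statement

We now specify the model, the algorithms and the assumptions. Let $f_1,f_2,\dots$ be convex functions on $\mathbb R^d$ or on $\ell_2$, fixed in advance. Write
$$\theta_t=\arg\min_x f_t(x),\qquad F_t=f_t-f_t(\theta_t).$$
In round $t$ the learner first announces an estimate $x_t$. It then makes $k\ge1$ adaptive queries, and a query at $y$ returns $\nabla f_t(y)+\xi$, where $\xi$ is noise. Earlier objectives cannot be queried. The learner may randomize, remember everything and query any point.

**Definition 1 (Tracking error).** The tracking error is
$$\mathcal E=\limsup_{t\to\infty}\big(\mathbb E\|x_t-\theta_t\|^2\big)^{1/2}.$$

**Definition 2 (Rigid drift).** The drift is rigid if $f_t(x)=f(x-\theta_t)$ for a single function $f$ minimized at the origin, and $\|\theta_t-\theta_{t-1}\|\le\delta$ for all $t$.

We compare three algorithms. The first two are classical and use $k=1$.

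### A. Algorithm 1—OGD

Online gradient descent with a constant step size $\alpha>0$ sets
$$x_{t+1}=x_t-\alpha\nabla f_t(x_t).$$

### B. Algorithm 2—NAG

Nesterov's accelerated gradient method [11], run on the current objective from $p_0=x_1$, sets
$$p_t=x_t-\frac1L\nabla f_t(x_t),\qquad x_{t+1}=p_t+\beta(p_t-p_{t-1}),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

### C. Algorithm 3—CRM

Cube-root momentum has a memory length $\tau$, a damping $\gamma$ and a step size $A$. In terms of the constants in the assumptions below, define
$$M=\max\Big\{1,\ \Big(\frac{\kappa}{k^2}\Big)^{2/3},\ \Big(\frac{\sigma^2}{k\mu^2\delta^2}\Big)^{1/3}\Big\},\tag{1}$$
$$\tau=4\max\Big\{M,\frac{4\varepsilon\kappa}{k^2}\Big\},\qquad \gamma=\max\{\tau^{-1/2},2\varepsilon\},\qquad A=\frac{\gamma}{\mu\tau}.\tag{2}$$
Let $a_i=2Ai/(k(k+1))$ and $A_i=a_1+\dots+a_i$, so that $A_0=0$ and $A_k=A$.

> **Algorithm CRM.** Choose $p_0=z_0$. For $t=1,2,\dots$:
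>
> 1. Announce $x_t=(1-\gamma)p_{t-1}+\gamma z_{t-1}$, and set $v_0=q_0=x_t$.
> 2. For $i=1,\dots,k$:
>    - query $y_i=(A_{i-1}q_{i-1}+a_iv_{i-1})/A_i$ and receive $g_i$;
>    - set $v_i=v_{i-1}-a_ig_i$ and $q_i=(A_{i-1}q_{i-1}+a_iv_i)/A_i$.
> 3. Set $p_t=q_k$, $\ s_t=v_k-x_t$ and $\ \bar y_t=\frac1A\sum_i a_iy_i$.
> 4. Set $z_t=\dfrac{4\tau z_{t-1}+\bar y_t+(\tau/\gamma)s_t}{4\tau+1}$.

When $k=1$ and $\sigma=\varepsilon=0$, the only query is at $x_t$, the step size is $1/(8L)$, and the damping is $\gamma=\kappa^{-1/3}/2$. The method does not need to know $\delta$ when $\sigma=0$.

### D. Assumptions

**Assumption 1 (Smoothness and strong convexity).** Every $f_t$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu>1$.

**Assumption 2 (Bounded variance).** Conditionally on the past and on the query point, the noise satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

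**Assumption 3 (Bounded drift of level sets).** There are $\delta>0$, $\varepsilon\in[0,1/4]$ and numbers $\delta_t\le\delta$ with the following property. For every $t\ge2$ and every $x$, there is an $x'$ such that
$$\|x'-x\|\le\delta_t,\qquad F_t(x')\le(1+\varepsilon)F_{t-1}(x).$$

*Remark.* Taking $x=\theta_{t-1}$ gives $\|\theta_t-\theta_{t-1}\|\le\delta_t$. Rigid drift satisfies Assumption 3 with $\varepsilon=0$ and $x'=x+\theta_t-\theta_{t-1}$. Our guarantees for CRM use only Assumption 3, and all our lower bounds use rigid drift.

## III. Convergence Analysis

The main theorem compares the three algorithms with the best possible one. Explicit constants are given in Appendix I.

**Theorem 1 (Optimal tracking of a drifting objective).** *Suppose Assumptions 1–3 hold, and let $M$ be as in (1).*

- ***OGD:*** *For rigid drift and $\sigma=0$, every constant step size has worst-case error $\Omega(\kappa\delta)$.*
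- ***NAG:*** *For rigid drift and $\sigma=0$, the error is $O(\sqrt\kappa\,\delta)$ if $f$ is quadratic, and $\Omega(\kappa^{3/4}\delta)$ in the worst case.*
- ***CRM:*** *In every dimension,*
$$\mathcal E=O\Big(\delta+\delta\Big(\frac{\kappa}{k^2}\Big)^{2/3}+\Big(\frac{\delta\sigma^2}{k\mu^2}\Big)^{1/3}+\frac{\varepsilon\kappa\delta}{k^2}\Big).\tag{3}$$
- ***Every algorithm:*** *For each randomized algorithm on $\ell_2$, some instance with rigid drift has $\mathcal E=\Omega(\delta M)$.*

*Hence the minimax tracking error is $\Theta(\delta M)$ under rigid drift. The same holds under Assumption 3 whenever $\varepsilon\le(k^2/\kappa)^{1/3}$.*

The first term in (3) is the movement that occurs before the learner can react. The third is the statistical error familiar from [3]. The fourth accounts for changes of shape and vanishes under rigid drift. The second term is the new one. For $k=1$, the minimax error can be written as
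$$\Theta\Big(\Big(\frac{\delta\,(\sigma^2+L^2\delta^2)}{\mu^2}\Big)^{1/3}\Big).$$
Thus ill-conditioning has exactly the effect of adding $L^2\delta^2$ to the variance of the gradients.

The theorem also separates quadratic from general objectives. In static dimension-free optimization, quadratics already give the worst-case dependence on $\kappa$. Under rigid drift they admit error $O(\sqrt\kappa\,\delta)$, which no algorithm achieves on the whole class.

### A. Proof-Sketch

For the upper bound we use the potential
$$\Psi_t=\mathbb E\Big[A\,F_t(p_t)+\Big(2\gamma^2+\frac{\gamma^2}{2\tau}\Big)\|z_t-\theta_t\|^2\Big].\tag{4}$$
The drift enters its first term only through an inner product with the step $s_t$. The descent term $-\frac12\|s_t\|^2$ absorbs this product and leaves a second-order error, as it does for stochastic noise. For $k=1$ and $\sigma=0$, the resulting squared tracking error has order $\kappa\delta^2/\gamma+(\kappa\gamma\delta)^2$. The two terms balance at $\gamma\asymp\kappa^{-1/3}$.

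For the lower bound, the minimizer carries a ramp of length $m$ in coordinates that the learner has not yet seen. The norm of this ramp is about $m$ times the distance it moves in one round. The objective is a smoothed maximum of pieces, one for each round, and piece $t$ cancels the gradient that would expose the ramp. A longest-path recursion links the pieces so that piece $t$ is active in round $t$ for all values of the known coordinates. The learner therefore cannot return to an earlier piece and use it as a landmark. Smoothing preserves this property as long as $m^{3/2}\lesssim\kappa/k^2$.

Complete proofs are in Appendices II–IV.

## IV. Examples

We describe three settings covered by the analysis. In each, Assumptions 1 and 2 are conditions on the loss and the data, and Assumption 3 follows from the model.

*Regression with drifting coefficients.* Let the response be $b=\langle a,w_t\rangle+e$, where the law of $(a,e)$ is fixed and $\|w_t-w_{t-1}\|\le\delta$. The risk $\mathbb E\,\ell(\langle a,x\rangle-b)$ is a fixed function of $x-w_t$, so the drift is rigid. This risk is generally not quadratic for the Huber or log-cosh loss.

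*Persistent parameter errors.* Suppose a device accepts increments to its parameters, and each round adds an unobserved error of norm at most $\delta$. The actual parameter is the commanded one plus the sum of all past errors. A static objective is then rigidly drifting as a function of the commanded parameter.

*Least squares with changing covariates.* Let $F_t(x)=\frac12(x-\theta_t)^\top\Sigma_t(x-\theta_t)$, with $\Sigma_t\preceq(1+\varepsilon)\Sigma_{t-1}$ and $\|\theta_t-\theta_{t-1}\|\le\delta$. Assumption 3 holds with $x'=x+\theta_t-\theta_{t-1}$.

### A. Discussion

The table lists worst-case errors for rigid drift and one exact gradient per round.

| Method | Order of the damping | Tracking error |
|---|---|---|
| OGD, best step size | $1$ | $\Theta(\kappa\delta)$ |
| NAG | $\kappa^{-1/2}$ | $\Omega(\kappa^{3/4}\delta)$ |
| CRM | $\kappa^{-1/3}$ | $O(\kappa^{2/3}\delta)$ |
| Any algorithm | not applicable | $\Omega(\kappa^{2/3}\delta)$ |

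The two classical methods fail on different instances. OGD falls behind a minimizer that moves steadily in a flat direction. NAG amplifies the jitter of a minimizer that never leaves a ball of radius $\delta$. The damping of CRM balances these two effects.

The gradient budget also matters in a precise way. Without noise, reaching error of order $R\delta$, for $1\le R\le\kappa^{2/3}$, takes order $\sqrt\kappa/R^{3/4}$ gradients per round.

## V. Conclusion and Future Work

We determined the minimax error for tracking a translated smooth, strongly convex function, at every noise level and gradient budget. Acceleration helps, but the optimal exponent of the condition number is $2/3$. Attaining it calls for more damping than Nesterov's usual tuning provides.

Three questions remain. Our lower bound is dimension-free, and we have not determined the long-run error in a fixed small dimension. We have not shown that the last term of (3) is necessary when the shape changes quickly. Finally, with noisy gradients our tuning uses the ratio $\sigma/\delta$, and it would be useful to learn this ratio online.

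## Appendix I: Theorems

**Theorem 2 (OGD and NAG).** *Let the drift be rigid, $k=1$ and $\sigma=0$.*

*(a) For every $\alpha>0$, OGD has $\mathcal E\ge\kappa\delta/2$ on some instance.*

*(b) NAG has $\mathcal E\le7\sqrt\kappa\,\delta$ whenever $f$ is quadratic.*

*(c) NAG started at the origin has $\mathcal E\ge\kappa^{3/4}\delta/4$ on some instance in $\ell_2$.*

**Theorem 3 (CRM).** *Under Assumptions 1–3, CRM satisfies*
$$\mathcal E\le10\tau\delta=40\,\delta\max\{M,\ 4\varepsilon\kappa/k^2\}.$$
*If $k=1$ and $\sigma=\varepsilon=0$, then for every $T$,*
$$\sum_{t=1}^TF_t(x_t)\le64L\kappa^{1/3}\Big(\|x_1-\theta_1\|^2+18\sum_{t=2}^T\delta_t^2\Big).\tag{5}$$

**Theorem 4 (Every algorithm).** *Fix $\mu,L,\delta,\sigma,k$ and a randomized algorithm on $\ell_2$.*

*(a) If $\kappa\ge192k^2$, there is an instance with rigid drift and exact gradients on which, with probability at least $0.9$,*
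$$\|x_t-\theta_t\|\ge\frac{\delta}{270}\Big(\frac{\kappa}{k^2}\Big)^{2/3}\quad\text{for all }t\ge1.$$
*This remains true if the oracle also returns function values.*

*(b) For all parameter values, some instance with rigid drift has $\mathcal E\ge\delta M/300$.*

Since $F_t(x)\ge\frac\mu2\|x-\theta_t\|^2$, part (a) with $k=1$ gives dynamic regret $\Omega(L\kappa^{1/3}T\delta^2)$. The order of the path-length coefficient in (5) is therefore optimal.

**Notation.** We write $s_+=\max\{s,0\}$. For a proper closed convex function $\Gamma$ and $\Lambda>0$, the Moreau envelope is
$$\operatorname{env}_\Lambda\Gamma(x)=\min_p\Big\{\Gamma(p)+\frac\Lambda2\|p-x\|^2\Big\},$$
and the minimizing $p$ is the proximal point of $x$. We use the following standard facts [17].

- The envelope is convex and $\Lambda$-smooth, has the same minimizers as $\Gamma$, and has gradient $\Lambda(x-p)$.
- If $g\in\partial\Gamma(p)$, then the gradient of the envelope at $p+g/\Lambda$ is $g$.
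- If $\Gamma$ is $1$-strongly convex, then the envelope is $\Lambda/(\Lambda+1)$-strongly convex.

## Appendix II: Proof for OGD and NAG

Parts (a) and (b) are standard calculations, included for comparison; see also [2]. Let $r=\kappa^{-1/2}$. We use the identities
$$(1-r^2)(1+\beta)=2(1-r),\qquad (1-r^2)\beta=(1-r)^2.\tag{6}$$

**Part (a).** Work on the real line with $\theta_t=t\delta$. If $\alpha\le2/L$, take $f(x)=\mu x^2/2$. The error $e_t=x_t-\theta_t$ obeys $e_{t+1}=(1-\alpha\mu)e_t-\delta$, so $|e_t|\to\delta/(\alpha\mu)\ge\kappa\delta/2$. If $\alpha>2/L$, the method diverges on a static quadratic of curvature $L$ whose minimizer is not $x_1$.

**Part (b).** Let $H$ be the Hessian of $f$. On the static problem started from $p_0=x_1=v$, we have $p_j=P_j(H)v$ and $x_{j+1}=Q_j(H)v$ for polynomials $P_j,Q_j$. Here $Q_0=1$ and $Q_j=(1+\beta)P_j-\beta P_{j-1}$.

For $\lambda\in[\mu,L]$, write $1-\lambda/L=(1-r^2)\cos^2\phi$ with $\phi\in[0,\pi/2]$. By (6),
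$$P_{j+1}=2(1-r)\cos^2\!\phi\;P_j-(1-r)^2\cos^2\!\phi\;P_{j-1},$$
with $P_0=1$ and $P_1=(1-r^2)\cos^2\phi$. The solution, extended by continuity to $\phi=0$, is
$$P_j(\lambda)=\big((1-r)\cos\phi\big)^j\Big(\cos j\phi+r\cos\phi\,\frac{\sin j\phi}{\sin\phi}\Big).$$
Hence $\|P_j(H)\|\le(1-r)^j(1+rj)$. Summing gives $\sum_j\|P_j(H)\|\le2/r$ and $\sum_j\|Q_j(H)\|\le1+6/r\le7/r$.

In the coordinates $(x_t-\theta_t,\ p_{t-1}-\theta_t)$, each drift increment subtracts the same vector from both components. By linearity,
$$x_t-\theta_t=Q_{t-1}(H)(x_1-\theta_1)-\sum_{s=2}^tQ_{t-s}(H)(\theta_s-\theta_{s-1}).$$
The first term tends to zero, and the sum has norm at most $7\delta/r$.

**Part (c).** Let $(\mathbf e_j)$ be the standard basis of $\ell_2$ and let $a=\delta/\sqrt2$. Define
$$\theta_t=-a\mathbf e_t,\qquad h(y)=(L-\mu)\,a\sup_jy_j,\qquad f=\frac\mu2\|\cdot\|^2+\operatorname{env}_{L-\mu}h.$$
Since $h\ge0=h(0)$ on $\ell_2$, this is a valid instance with rigid drift.

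Suppose that all coordinates of $x_t$ are nonpositive and that those of index at least $t$ are zero. Then $(L-\mu)a\mathbf e_t\in\partial h(x_t)$. It follows that
$$\nabla f(x_t-\theta_t)=\mu x_t+La\mathbf e_t,\qquad p_t=(1-r^2)x_t-a\mathbf e_t.$$
By (6) and induction, the $j$-th coordinate of $p_{j+i}$ is $-a(i+1)(1-r)^i$ for $i\ge0$. For $i\ge1$, the $j$-th coordinate of $x_{j+i}$ is this number divided by $1-r^2$. The supposition therefore holds in every round, and
$$\mathcal E^2\ge a^2\sum_{i\ge0}(i+1)^2(1-r)^{2i}\ge\frac{a^2}{(1-(1-r)^2)^3}\ge\frac{\delta^2}{16r^3}.\qquad\blacksquare$$

## Appendix III: Proof for CRM

Set $f_0=f_1$ and $\delta_1=0$. The choices in (2) give
$$\tau\ge4,\qquad 2\varepsilon\le\gamma\le\tfrac12,\qquad \gamma^2\tau\ge1,\qquad A\le\frac{k^2}{8L}.\tag{7}$$
The last inequality is equivalent to $\tau\ge8\gamma\kappa/k^2$. It follows from $\tau^{3/2}\ge8\kappa/k^2$ and $\tau\ge16\varepsilon\kappa/k^2$.

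Direct calculation gives $a_i^2/A_i\le4A/k^2$ and $\sum_ia_i^2\le4A^2/(3k)$. Also, $\sigma^2/(k\mu^2)\le M^3\delta^2\le\tau^3\delta^2/64$. Therefore
$$\frac{La_i^2}{A_i}\le\frac12,\qquad N:=\sigma^2\sum_{i=1}^ka_i^2\le\frac{\gamma^2\tau\delta^2}{48}.\tag{8}$$
All iterates have finite second moments by Assumptions 1 and 2.

**Lemma 1 (One round).** *Let $u$ be a square-integrable point determined before the queries of round $t$. Then*
$$\mathbb E[AF_t(p_t)]\le\mathbb E\Big[AF_t(u)+\langle s_t,u-x_t\rangle-\frac12\|s_t\|^2-\frac{\mu A}2\|u-\bar y_t\|^2\Big]+N,\tag{9}$$
$$\mathbb E\|p_t-\theta_t\|^2\le\mathbb E\|x_t-\theta_t\|^2+2N.\tag{10}$$

*Proof.* Let $\ell_i$ be the linearization of $F_t$ at $y_i$. Write $g_i=\nabla F_t(y_i)+\xi_i$ and $d_i=v_i-v_{i-1}$. Since $q_i-y_i=(a_i/A_i)d_i$, smoothness, convexity and (8) give
$$A_iF_t(q_i)\le A_i\ell_i(q_i)+\tfrac14\|d_i\|^2\le A_{i-1}F_t(q_{i-1})+a_i\ell_i(v_i)+\tfrac14\|d_i\|^2.$$
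We expand
$$\ell_i(v_i)=\ell_i(u)+\langle g_i,v_i-u\rangle-\langle\xi_i,d_i\rangle-\langle\xi_i,v_{i-1}-u\rangle.$$
The last term has mean zero. The other three satisfy
$$\begin{aligned}
\ell_i(u)&\le F_t(u)-\tfrac\mu2\|u-y_i\|^2,\\
a_i\langle g_i,v_i-u\rangle&=\tfrac12\|v_{i-1}-u\|^2-\tfrac12\|v_i-u\|^2-\tfrac12\|d_i\|^2,\\
-a_i\langle\xi_i,d_i\rangle&\le a_i^2\|\xi_i\|^2+\tfrac14\|d_i\|^2.
\end{aligned}$$
The terms in $\|d_i\|^2$ cancel. Summing over $i\le j$ yields
$$\mathbb E\Big[A_j\big(F_t(q_j)-F_t(u)\big)+\frac12\|v_j-u\|^2+\frac\mu2\sum_{i\le j}a_i\|u-y_i\|^2\Big]\le\frac12\mathbb E\|x_t-u\|^2+N.$$
For $j=k$, substitute $v_k=x_t+s_t$ and apply Jensen's inequality to the sum. This gives (9).

For $u=\theta_t$, the same bound gives $\mathbb E\|v_j-\theta_t\|^2\le\mathbb E\|x_t-\theta_t\|^2+2N$ for every $j$. Since $p_t=\sum_ja_jv_j/A$, convexity gives (10). $\square$

**The potential inequality.** Let $p'$ be the projection of $p_{t-1}$ onto the set $\{F_t\le(1+\varepsilon)F_{t-1}(p_{t-1})\}$. By Assumption 3, $\|p'-p_{t-1}\|\le\delta_t$.

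Apply (9) at $u=p'$ with weight $1-\gamma$, and at $u=\theta_t$ with weight $\gamma$. We have
$$(1-\gamma)p'+\gamma\theta_t-x_t=(1-\gamma)(p'-p_{t-1})+\gamma(\theta_t-z_{t-1}).$$
Moreover, $(1-\gamma)(1+\varepsilon)\le1-\gamma/2$ and $\mu A=\gamma/\tau$. Hence
$$\begin{aligned}
\mathbb E[AF_t(p_t)]\le\mathbb E\Big[&\Big(1-\frac\gamma2\Big)AF_{t-1}(p_{t-1})+\underbrace{\delta_t\|s_t\|-\tfrac12\|s_t\|^2}_{\text{Term 1}}\\
&+\underbrace{\gamma\langle s_t,\theta_t-z_{t-1}\rangle-\frac{\gamma^2}{2\tau}\|\theta_t-\bar y_t\|^2}_{\text{Term 2}}\Big]+N.
\end{aligned}\tag{11}$$

*Term 1.* By Young's inequality, this term is at most $\delta_t^2-\frac14\|s_t\|^2$.

*Term 2.* Consider the quadratic
$$Q(u)=-\gamma\langle s_t,u-z_{t-1}\rangle+2\gamma^2\|u-z_{t-1}\|^2+\frac{\gamma^2}{2\tau}\|u-\bar y_t\|^2.$$
Its minimizer is $z_t$, and its first two terms sum to at least $-\|s_t\|^2/8$. Therefore
$$Q(\theta_t)\ge-\frac18\|s_t\|^2+\Big(2\gamma^2+\frac{\gamma^2}{2\tau}\Big)\|\theta_t-z_t\|^2.$$
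Term 2 equals $2\gamma^2\|\theta_t-z_{t-1}\|^2-Q(\theta_t)$. Young's inequality also gives
$$\|\theta_t-z_{t-1}\|^2\le\Big(1+\frac1{8\tau}\Big)\|\theta_{t-1}-z_{t-1}\|^2+(1+8\tau)\delta_t^2.$$

We substitute these bounds into (11). By (7), the total coefficient of $\delta_t^2$ is $1+2\gamma^2+16\gamma^2\tau\le17.5\gamma^2\tau$. With $\Psi_t$ as in (4), we obtain
$$\Psi_t\le\Psi_{t-1}-\mathbb E\Big[\frac{\gamma A}2F_{t-1}(p_{t-1})+\frac{\gamma^2}{4\tau}\|z_{t-1}-\theta_{t-1}\|^2+\frac18\|s_t\|^2\Big]+17.5\gamma^2\tau\delta_t^2+N.\tag{12}$$

**Tracking error.** In (12), the two parts of $\Psi_{t-1}$ lose the fractions $\gamma/2$ and $1/(8\tau+2)$ of their values. Both fractions are at least $1/(9\tau)$. By (8),
$$\Psi_t\le\Big(1-\frac1{9\tau}\Big)\Psi_{t-1}+18\gamma^2\tau\delta^2.$$
Thus $\limsup_t\Psi_t\le162\gamma^2\tau^2\delta^2$. The quantity $\zeta_t=(\mathbb E\|z_t-\theta_t\|^2)^{1/2}$ therefore satisfies $\limsup_t\zeta_t\le9\tau\delta$.

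Let $e_t=(\mathbb E\|x_t-\theta_t\|^2)^{1/2}$. Step 1 of the algorithm, inequality (10) and Minkowski's inequality give
$$e_{t+1}\le(1-\gamma)\big(e_t+\sqrt{2N}\big)+\gamma\zeta_t+\delta.$$
Using (7) and (8), we conclude that
$$\mathcal E\le9\tau\delta+\frac{\sqrt{2N}+\delta}{\gamma}\le9\tau\delta+\frac54\sqrt\tau\,\delta\le10\tau\delta.$$

**Dynamic regret.** Let $k=1$ and $\sigma=\varepsilon=0$. Then $N=0$, $\gamma^2\tau=1$, $A=1/(8L)$ and $s_t=p_t-x_t=-A\nabla f_t(x_t)$. Convexity gives $AF_t(x_t)\le AF_t(p_t)+\|s_t\|^2$.

Sum (12) over $t\le T$, and use $\Psi_T\ge AF_T(p_T)$ and $\gamma/4\le1/8$. This yields
$$\frac{\gamma A}4\sum_{t=1}^TF_t(x_t)\le\Psi_0+18\sum_{t=2}^T\delta_t^2.$$
Finally, $\Psi_0\le(\frac1{16}+\frac{17}{32})\|x_1-\theta_1\|^2$ and $4/(\gamma A)=64L\kappa^{1/3}$. This proves (5). $\blacksquare$

## Appendix IV: Proof for the Lower Bound

Steps 1–4 prove Theorem 4(a), and Step 5 proves Theorem 4(b).

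**Step 1: The instance.** Assume $\kappa\ge192k^2$, and set
$$m=\Big\lfloor\Big(\frac{\kappa}{192k^2}\Big)^{2/3}\Big\rfloor,\quad n=k+1,\quad \Delta=\frac{\sqrt m}{k},\quad G=48nm^2,\quad \Lambda=\kappa-1.$$
Since $n\le2k$ and $192k^2m^{3/2}\le\kappa$, we have
$$G/\kappa\le\Delta/2.\tag{13}$$

Let $u_{j,l}$, for $j\ge1$ and $1\le l\le n$, be orthonormal vectors, to be chosen in Step 4. We order the pairs $(j,l)$ lexicographically and write $y_{j,l}=\langle y,u_{j,l}\rangle$. The coordinates with first index $j$ form block $j$.

Put $\varphi(s)=\min\{s,m\}$. The ramp $c^t$ is the vector in the span of the $u_{j,l}$ with coordinates
$$c^t_{j,l}=\begin{cases}0,&j<t,\\ m+(n-l)\Delta,&j=t,\\ m-\varphi(j-t),&j>t.\end{cases}$$
Its entries lie in $[0,2m]$, and its nonzero entries are at least $1$. Also,
$$\|c^t\|^2\ge nm^3/3,\qquad \|c^t\|_1\le2nm^2.$$

The entries of $c^{t+1}-c^t$ have absolute value at most $2m$ in block $t$ and at most $1+\sqrt m$ in block $t+1$. They equal $1$ in the next $m-1$ blocks and vanish elsewhere. Hence $\|c^{t+1}-c^t\|_1\le4nm$. Combining this with the bound on $\|c^t\|_1$ gives
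$$\|c^t-c^j\|_1\le4nm\,\varphi(|t-j|).\tag{14}$$

Define
$$\theta_t=-c^t-\sum_{j<t}\sum_{l=1}^n\big(m+(n-l)\Delta\big)u_{j,l}.$$
The difference $\theta_{t+1}-\theta_t$ vanishes in blocks $j\le t$ and equals $c^t-c^{t+1}$ in later blocks. Therefore
$$\|\theta_{t+1}-\theta_t\|^2\le n\big((1+\sqrt m)^2+m-1\big)\le4nm.\tag{15}$$

Let $Y_j(y)=\max_ly_{j,l}$, and define convex functions recursively by
$$V_j(y)=Y_j(y)+\max\Big\{-\frac m2,\ \max_{1\le i<j}\Big(V_i(y)-m+\frac{\varphi(j-i)}2\Big)\Big\}.\tag{16}$$
Let $\pi(s)$ be the projection of $s$ onto $[-m,3m]$, applied coordinatewise to vectors, and let $B(s)=2m(-s-m)_+$. Set $H_0=0$ and
$$H_j(y)=G\,V_j(y)-\langle c^j,\pi(y)\rangle\quad(j\ge1),$$
$$\Gamma(y)=\frac12\|y\|^2+\sum_{j,l}B(y_{j,l})+\sup_{j\ge0}H_j(y).$$

For $c\in[0,2m]$, the function $s\mapsto B(s)-c\,\pi(s)$ has successive slopes $-2m,-c,0$, so it is convex. Thus $\sum B+H_j$ is closed and convex for every $j$, and $\Gamma$ is closed and $1$-strongly convex. Since $V_j(0)=-m/2$, we have $\Gamma\ge0=\Gamma(0)$.

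Our objective is
$$f=\operatorname{env}_\Lambda\Gamma,\qquad f_t=f(\cdot-\theta_t).$$
The function $f$ is minimized at the origin, is $\Lambda$-smooth and is $\Lambda/\kappa$-strongly convex. Rescaling the function and its argument produces the prescribed $\mu$, $L$ and $\delta$. It therefore suffices to compare the error with the drift bound $2\sqrt{nm}$ from (15).

**Step 2: The active piece.** The next lemma places no condition on the blocks before $t$.

**Lemma 2.** *Suppose $Y_t(y)\ge m-\frac18$ and $Y_j(y)\le m-\varphi(j-t)+\frac18$ for all $j>t$. Then $H_t(y)=\sup_{j\ge0}H_j(y)$.*

*Proof.* We first show that
$$V_t\ge\frac m4,\qquad V_t-V_j\ge\frac{\varphi(|t-j|)}4\quad\text{for all }j\ge1.\tag{17}$$
By (16), $V_t\ge m/2-1/8\ge m/4$. For $j<t$, it also gives $V_t\ge V_j+\varphi(t-j)/2-1/8$, which suffices because $\varphi(t-j)\ge1$.

For $j>t$ we use induction on $j$. Put $w=\varphi(j-t)\ge1$, and consider each candidate for $V_j$ in (16).

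- Suppose it uses the constant $-m/2$ or an index $i<t$. The same option is available to $V_t$, and $\varphi(j-i)\le\varphi(t-i)+w$. The candidate is therefore at most
$$V_t-Y_t+Y_j+\frac w2\le V_t-\frac w2+\frac14.$$
- Suppose it uses an index $i$ with $t\le i<j$. Then $V_i\le V_t$ and $\varphi(j-i)\le w$. The candidate is therefore at most
$$Y_j+V_t-m+\frac w2\le V_t-\frac w2+\frac18.$$

Both bounds are at most $V_t-w/4$, which proves (17).

Since $|\pi|\le3m$, inequality (14) gives
$$|\langle c^t-c^j,\pi(y)\rangle|\le12nm^2\varphi(|t-j|)=\frac G4\varphi(|t-j|).$$
Together with (17), this shows $H_t\ge H_j$ for every $j\ge1$. Finally, $H_t\ge Gm/4-6nm^3\ge0=H_0$. $\square$

**Step 3: Each query reveals at most one new direction.** Let $\Phi_t(x)$ be $\Gamma(x-\theta_t)$ with the supremum replaced by its $t$-th term. In blocks $j\ge t$, the vector $x-\theta_t$ agrees with $x+c^t$. Expanding the square gives
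$$\Phi_t(x)=\frac12\|x\|^2+\psi_t(x)+G\max_{i\le n}(x_{t,i}-i\Delta)+\sum_{j\ge t}\sum_{i\le n}\omega^t_{j,i}(x_{j,i}).$$
Here $\psi_t$ is a convex function of the blocks before $t$, and it includes all additive constants. With $c=c^t_{j,i}$, the remaining functions are
$$\omega^t_{j,i}(s)=B(s+c)-c\,\pi(s+c)+cs+c^2.$$
Each $\omega^t_{j,i}$ is convex and vanishes on $[-m,m]$, so it is nonnegative.

For $l\le k$, define the truncation
$$\Phi_{t,l}(x)=\frac12\|x\|^2+\psi_t(x)+G\max_{i\le l}(x_{t,i}-i\Delta)+\sum_{i\le l}\omega^t_{t,i}(x_{t,i}).$$
It depends only on the vectors $u_{j,i}$ with $(j,i)\le(t,l)$, and it satisfies
$$\Phi_{t,l}\le\Phi_t\le\Gamma(\cdot-\theta_t).\tag{18}$$

**Lemma 3.** *Let $\eta=\min\{1/8,\Delta/4\}$ and $l\le k$. If $|x_{j,i}|\le\eta$ for all $(j,i)\ge(t,l)$, then $f_t$ and $\operatorname{env}_\Lambda\Phi_{t,l}$ have the same value and gradient at $x$.*

*Proof.* Let $p$ be the proximal point of $x$ for $\Phi_{t,l}$. The coordinates after $(t,l)$ occur only in the quadratic term. For these coordinates, $p_{j,i}=(\Lambda/\kappa)x_{j,i}$, and hence $|p_{j,i}|\le\eta$.

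Optimality in coordinate $(t,l)$ gives
$$\kappa\,p_{t,l}=\Lambda x_{t,l}-g-g'$$
for some $g\in[0,G]$ and $g'\in\partial\omega^t_{t,l}(p_{t,l})$. If $p_{t,l}<0$, then $g'\le0$. By (13), we therefore have in every case
$$p_{t,l}\ge-\eta-\Delta/2\ge\eta-\Delta.$$
It follows that $p_{t,l}-l\Delta\ge p_{t,i}-i\Delta$ for all $i>l$. The omitted functions $\omega^t_{j,i}$ also vanish at $p$. Hence $\Phi_{t,l}(p)=\Phi_t(p)$.

Now let $y=p-\theta_t$. Since $l<n$, we have $Y_t(y)\ge y_{t,n}\ge m-\eta$. For $j>t$, we have $Y_j(y)\le m-\varphi(j-t)+\eta$. Lemma 2 gives $\Phi_t(p)=\Gamma(p-\theta_t)$.

Both inequalities in (18) are thus equalities at $p$. So $p$ is also the proximal point of $x$ for $\Gamma(\cdot-\theta_t)$, with the same minimum value. $\square$

**Step 4: Choosing the directions.** Consider an auxiliary run of the algorithm in which query $l$ of round $t$ is answered using $\operatorname{env}_\Lambda\Phi_{t,l}$. We choose the vectors $u_{t,l}$ in order, from the standard basis of $\ell_2$.

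When $u_{t,l}$ is to be chosen, the estimates $x_1,\dots,x_t$ and all queries with index at most $(t,l)$ are already defined as random variables. This is because they depend only on earlier answers and on the algorithm's randomness. There are finitely many of them, and the coordinates of each tend to zero almost surely.

At the $\nu$-th choice, we can therefore pick an unused basis vector with the following property. With probability at least $1-2^{-\nu}/10$, its inner products with all these points have absolute value at most $\eta$. The choice depends on the law of the algorithm but not on its realized randomness.

With probability at least $0.9$, all these events occur together. Lemma 3 then applies to every query. By induction, the true run coincides with the auxiliary run.

On the same event, every coordinate of $x_t$ in blocks $j\ge t$ has absolute value at most $1/8$. In those blocks $\theta_t=-c^t$, and the nonzero entries of $c^t$ are at least $1$. Thus, for all $t$,
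$$\|x_t-\theta_t\|\ge\frac78\|c^t\|\ge\frac12\sqrt{nm^3}=\frac m4\cdot2\sqrt{nm}.$$
After rescaling, the error is at least $m\delta/4$. Since $m\ge\frac12(\kappa/(192k^2))^{2/3}$ and $8\cdot192^{2/3}<270$, part (a) follows.

*Remark.* For a deterministic algorithm and a horizon $T$, the same proof works in dimension $(k+1)(2T+m)$. Keep only the pieces $j\le T$ and the first $T+m$ blocks. Choose each direction orthogonal to all earlier directions and to all points produced so far.

**Step 5: The statistical term.** This is the usual two-point argument [16]. Let $f=\frac\mu2\|\cdot\|^2$, fix a unit vector $\mathbf e$, and let the noise vectors be independent $\mathcal N(0,\sigma^2)$ multiples of $\mathbf e$. Put
$$b=1+\Big\lfloor\Big(\frac{\sigma^2}{4k\mu^2\delta^2}\Big)^{1/3}\Big\rfloor.$$
Split time into periods of length $2b$. In round $i$ of period $j$, place the minimizer at $\chi_j\,\delta\min\{i,2b-i\}\,\mathbf e$, where the $\chi_j$ are independent uniform signs.

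Each oracle answer is equivalent to a noisy observation of $\mu\theta_t$, whatever the query. Condition on all signs except $\chi_j$. The Kullback–Leibler divergence between the two laws of the observations made before round $b$ of period $j$ is
$$k\sum_{i<b}\frac{(2\mu\delta i)^2}{2\sigma^2}\le\frac{2k\mu^2\delta^2(b-1)^3}{\sigma^2}\le\frac12.$$
If $\sigma=0$, then $b=1$ and the two laws are identical.

The two possible minimizers in that round are $2b\delta$ apart. By Pinsker's inequality, the error in that round is at least $b\delta$ with probability at least $1/4$. By the reverse Fatou lemma, there is a fixed sign sequence for which these probabilities have limit superior at least $1/4$. For this sequence,
$$\mathcal E\ge\frac{b\delta}2\ge\frac\delta4\max\Big\{1,\Big(\frac{\sigma^2}{k\mu^2\delta^2}\Big)^{1/3}\Big\}.\tag{19}$$

It remains to obtain $\mathcal E\ge\delta(\kappa/k^2)^{2/3}/300$ on some instance. If $\kappa\ge192k^2$, this follows from part (a), since $\sqrt{0.9}/270>1/300$. Otherwise it follows from (19), since $192^{2/3}/300<1/4$. Taking the harder of the two instances proves part (b).

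Theorems 2–4 together give Theorem 1. $\blacksquare$
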